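\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,booktabs}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{How Sharp Are Export Cutoff Contours?\\ Optimal Detection and Recovery of Latent Thresholds from Profit Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Threshold-contour models assume that observable surrogates for fixed costs determine each firm's entry cutoff. This paper gives every firm its own unobserved cutoff and determines how much profit data reveal about these cutoffs. Their whole conditional distribution is identified. With $d$ surrogates and a mean contour of smoothness $s$, the smallest detectable dispersion around the contour is of order
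$\max\{n^{-1/3},\,n^{-(3s+d)/(8s+4d)},\,n^{-2s/(4s+d)}\}$.
The regimes change at $s/d=1$ and $s/d=(\sqrt{17}-1)/8$. Our bounds match, apart from a factor of at most $(\log n)^{1/12}$ in the middle regime. For $s>d$, a simple $t$-test attains the exact asymptotic maximin power. We also obtain the minimax rate for recovering the cutoff distribution at every width of the threshold set, and an estimator that attains it without knowing the width.
\end{abstract}

\section{Introduction}
When a discrete choice carries a fixed cost, agents make it once their productivity passes a threshold. In the trade model of Melitz (2003), one cutoff separates exporters from nonexporters. Egger and Wang (2025) replace this cutoff by a contour $\gamma(m)$, an unknown function of an observable surrogate $m$ for fixed costs. They estimate the contour from the kink that entry produces in the relationship between profits and domestic sales.

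A surrogate measures fixed costs imperfectly. Two firms with the same fixed assets may face different entry costs, yet the contour model assigns them the same cutoff. This matters for the policy question behind the model. If the contour is sharp, a small change in trade costs moves only the firms next to it. If cutoffs scatter widely around it, the same change moves firms of many sizes at every value of $m$. Egger and Wang find exporters on both sides of their contour and describe selection as fuzzy, but their theory covers only the sharp case.

This paper develops the theory for the general case. Each firm has a latent cutoff whose distribution given $m\in[0,1]^d$ is unknown. The contour is the conditional mean of the cutoff and has H\"older smoothness $s$. As in Egger and Wang (2025), export status is not used. Mean profits identify the cutoff distribution by an elementary argument, so the issue is how precisely a sample of $n$ firms reveals it. We obtain three results.

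First, and most importantly, we determine when a fuzzy contour can be told from a sharp one. We measure fuzziness by the mean distance between a firm's cutoff and the contour. Up to constants, this is the share of firms that even the best contour classifies wrongly. The smallest detectable value is of order
\begin{equation}\label{eq:rho}
\rho_n=\max\Big\{n^{-1/3},\ n^{-\frac{3s+d}{8s+4d}},\ n^{-\frac{2s}{4s+d}}\Big\},
\end{equation}
up to a small power of $\log n$ in the middle regime. Each of the three terms dominates on an interval of values of $s/d$. The middle term appears to be new. It arises because dispersion rounds the kink in a strip that is narrower than the uncertainty about where the kink lies.

Second, for $s>d$ we solve the testing problem exactly, including the constant. The optimal test is a $t$-test on the profit residuals near the estimated contour, weighted by a triangular kernel. This case contains the setting of Egger and Wang, where $s=2$ and $d=1$.

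Third, we recover the whole threshold set. If all quantile contours have smoothness $s$ and lie within $\sigma$ of the mean contour, the minimax error in estimating the cutoff distribution is of order
\begin{equation}\label{eq:r}
r_n(\sigma)=n^{-\frac{s}{2s+d}}+\min\Big\{\sigma,\ (\sigma^2/n)^{\frac{s}{5s+d}}\Big\}.
\end{equation}
One estimator attains this rate for all $\sigma$ simultaneously, with no logarithmic loss.

Section \ref{sec:lit} relates these results to earlier work. Section \ref{sec:theory} derives the model from the entry decision, and Section \ref{sec:econ} states the econometric problem. Section \ref{sec:methods} describes the procedures and their properties, and Section \ref{sec:concl} concludes. The Appendix contains the formal statements and all proofs.

\section{Related Literature and Contribution}\label{sec:lit}
\subsection{Unobserved Fixed Costs and Selection into Markets}
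Structural work on exporting commonly treats entry costs as random. Das, Roberts, and Tybout (2007), Eaton, Kortum, and Kramarz (2011), and Helpman, Itskhoki, Muendler, and Redding (2017) estimate parametric distributions for them from observed participation. Egger and Wang (2025) need neither a parametric form nor participation data, but they leave no randomness in the cutoff once the surrogate is given. We keep their data requirements and allow that randomness.

The identification step uses a familiar principle: choice probabilities are derivatives of the expected maximized payoff (McFadden, 1981). Aguiar, Allen, and Kashaev (2020) identify heterogeneous technologies from profits and price proxies. Our contribution concerns the attainable precision.

\subsection{Kinks, Bends, and Minimax Rates}
Hansen (2017) studies a regression kink at an unknown constant threshold. Lee and Wang (2023) study jumps along a nonparametric threshold function. In both, the threshold is deterministic given the covariates. K\"uchenhoff and Carroll (1997) consider segmented regression with a mismeasured regressor.

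The closest precursor is the bent-cable model of Chiu, Lockhart, and Routledge (2002, 2006). Its quadratic bend is the regression function generated by a uniformly distributed cutoff, and they find cube-root behavior when the true bend has width zero. The exponent $1/3$ in \eqref{eq:rho} is therefore anticipated by a parametric model without covariates. It also appears when a kink must be told from a jump (Hidalgo, Lee, and Seo, 2019; Chen, 2021). We allow arbitrary cutoff distributions and a nonparametric contour, and we show that this exponent survives exactly when $s\ge d$.

The square of the last term in \eqref{eq:rho} is the low-smoothness rate for quadratic functionals and residual variances (Bickel and Ritov, 1988; Robins, Li, Tchetgen, and van der Vaart, 2008; Shen, Gao, Witten, and Han, 2020). We borrow the projection $U$-statistic of that literature (Laurent, 1996) and the random-sign priors of minimax testing (Ingster and Suslina, 2003). Aronow and Lopatto (2026) show that this rate can fail for variance estimation when the covariate density is rough. We impose mild smoothness on that density.

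Matching a kernel to a least favorable signal is a standard route to exact constants (Lepski and Tsybakov, 2000). Our estimator combines the minimum-distance principle of Yatracos (1985) with the selection rule of Lepski (1991). To our knowledge, the boundary \eqref{eq:rho}, the exact maximin power, and the rate \eqref{eq:r} are new.

\section{Theoretical Motivation: Entry with Unobserved Fixed Costs}\label{sec:theory}
Let $g_i$ be the domestic sales of firm $i$. With a constant markup, its domestic operating profit is $\beta g_i$. Exporting adds the operating profit $\delta g_i$ at the fixed cost $F_i^X$. With a domestic fixed cost $F^G$, total profit is
\[
\beta g_i-F^G+\max\{0,\delta g_i-F_i^X\}=-F^G+\beta g_i+\delta(g_i-\Gamma_i)_+,\qquad \Gamma_i=F_i^X/\delta,
\]
where $(x)_+=\max\{x,0\}$. The firm exports when $g_i\ge\Gamma_i$.

Every firm's profit has a kink at its own cutoff. Average profit among firms with the same surrogates has a single kink only if their cutoffs coincide. Otherwise, by Jensen's inequality, it lies above the kinked line near the mean cutoff. This gap is the signal that we use.

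Several destinations give the same structure. Suppose that market $j$ contributes $\delta_j(g_i-\Gamma_{ij})_+$. Then mean profit is the same as with $\delta=\sum_j\delta_j$ and a single cutoff that equals $\Gamma_{ij}$ with probability $\delta_j/\delta$.

\section{From Latent Cutoffs to Econometric Analysis}\label{sec:econ}
We observe $n$ independent copies of $(\pi_i,g_i,m_i)$, where
\begin{equation}\label{eq:model}
\pi_i=\alpha(m_i)+\beta g_i+\delta(g_i-\Gamma_i)_++u_i,\qquad \E[u_i|g_i,m_i]=0.
\end{equation}
We take $g_i\in[-2,2]$, $m_i\in[0,1]^d$, and $\Gamma_i\in[-1,1]$, so that some firms lie on either side of all cutoffs. Continuous controls are counted among the components of $m_i$. The cutoff is independent of $g_i$ given $m_i$. Productivity and fixed costs may thus be dependent through the surrogates, and $u_i$ may be correlated with $\Gamma_i$. Although Section \ref{sec:theory} implies $\delta>0$, we allow either sign, because the estimates of Egger and Wang (2025) are negative.

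Define the entry probability, the mean contour, and the local dispersion by
\[
p(g,m)=\mathbb P(\Gamma_i\le g|m_i=m),\quad \gamma(m)=\E[\Gamma_i|m_i=m],\quad D(m)=\E\big[|\Gamma_i-\gamma(m)|\,\big|\,m_i=m\big].
\]
The model of Egger and Wang without further controls is the case $D(\cdot)=0$. In their notation, $\beta=\beta_G$, $\delta=\beta_X-\beta_G$, and $\alpha(m)$ is a constant minus $\beta_G\gamma(m)$.

Let $f$ be the density of $(g_i,m_i)$. We summarize fuzziness by
\begin{equation}\label{eq:D}
D=\frac1{f_0}\int D(m)f(\gamma(m),m)\,dm,\qquad f_0=\int f(\gamma(m),m)\,dm .
\end{equation}
Here $f_0$ is the density of firms at the contour, and $D$ is the mean absolute deviation of cutoffs among those firms. The two tasks are to test $D=0$ and to estimate $p$. The functions $\alpha$, $\gamma$, and $f$, both slopes, and the error distribution are unknown.

\section{Nonparametric Detection and Recovery}\label{sec:methods}
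\subsection{Overview of the Procedures}
All procedures start with a pilot subsample. Firms below and above all cutoffs determine two profit lines, and these lines cross at $\gamma(m)$ whether or not the contour is sharp. Fitting them locally in $m$ gives $(\hat\alpha,\hat\beta,\hat\delta,\hat\gamma)$. For the remaining firms, we form the residuals
\[
R_i=\pi_i-\hat\alpha(m_i)-\hat\beta g_i-\hat\delta(g_i-\hat\gamma(m_i))_+ .
\]
With $K(x)=(1-|x|)_+$ and a bandwidth $b$, the basic statistic is
\begin{equation}\label{eq:t}
t_n=\frac{\sum_iX_i}{(\sum_iX_i^2)^{1/2}},\qquad X_i=\sgn(\hat\delta)\,K\Big(\frac{g_i-\hat\gamma(m_i)}{b}\Big)R_i .
\end{equation}
Large values indicate a rounded kink.

When $s<d$, the pilot error is too large to ignore, and we use a corrected statistic. After linear terms are removed, the average residual in a band around $\hat\gamma$ measures a Huber loss of $\Gamma_i-\hat\gamma(m_i)$. This loss reflects both the true dispersion and the squared pilot error. We estimate the latter with a $U$-statistic and subtract it.

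To estimate $p$, we fit a mixture of $J$ sharp contours by minimum distance and choose $J$ from the data. This estimator searches over a large finite set. It serves to establish the optimal rate, and we make no claim about its computational cost.

\subsection{Summary of the Asymptotic Properties}
Table \ref{tab:rates} lists the detection boundary of Theorem \ref{thm:detect}. Write $w_n=n^{-s/(2s+d)}$ for the rate at which the mean contour can be located, and $r_*=(\sqrt{17}-1)/8\approx0.39$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Smoothness & Detection boundary & Binding obstacle\\
\midrule
$s/d\ge1$ & $n^{-1/3}$ & few firms lie in the rounded strip\\
$r_*\le s/d<1$ & $(w_n/n)^{1/4}$ & the position of the strip is uncertain\\
$s/d<r_*$ & $n^{-2s/(4s+d)}$ & oscillations of $\gamma$ imitate dispersion\\
\bottomrule
\end{tabular}
\caption{Smallest detectable dispersion. In the middle row, the upper bound carries the additional factor $(\log n)^{s/(8s+4d)}$.}\label{tab:rates}
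\end{table}

The first two rows have a simple explanation. Dispersion $D$ can produce a gap whose height and width are both of order $D$. If its position is known, the gap is visible once $nD^3$ is large. If its position is known only to within $w_n\gg D$, what remains is its area $D^2$. That area must exceed the noise $\sqrt{w_n/n}$ from a band of width $w_n$.

The relative difficulty of locating the contour and detecting its width reverses at $s=d$. For $s>d$, dispersion much larger than the estimation error of the contour can go undetected. A precisely estimated contour is then no evidence of an equally precise selection rule. For $s<d$, dispersion much smaller than that error can be detected.

For $s>d$, Theorem \ref{thm:exact} shows that $t_n$ is asymptotically standard normal under a sharp contour. With $b$ equal to the dispersion that one wishes to detect, no test has higher worst-case power.

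Theorem \ref{thm:recover} establishes \eqref{eq:r}. With one surrogate and $s=2$, a sharp contour is recovered at the rate $n^{-2/5}$, the order obtained pointwise by Egger and Wang (2025). Dispersion becomes visible at $n^{-1/3}$, and a threshold set of fixed width is recovered at the rate $n^{-2/11}$. None of these three orders can be improved.

\section{Conclusions}\label{sec:concl}
Profit data identify the distribution of entry cutoffs around a contour, so the adequacy of a fixed-cost surrogate is testable. We have found the minimax exponent for this test in every dimension and at every smoothness, an exactly optimal test for smooth contours, and the optimal rate for recovering the threshold set.

The analysis maintains linear profit schedules and conditional independence of sales and cutoffs. A rejection of sharpness could also reflect a failure of these conditions. The procedures take the smoothness class as given. We leave open whether the logarithmic factor in the middle regime is necessary.

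\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aguiar, V. H., Allen, R., and Kashaev, N. (2020). Prices, profits, proxies, and production. arXiv:1810.04697.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50.

Chen, Y. (2021). Jump or kink: On super-efficiency in segmented linear regression breakpoint estimation. \emph{Biometrika}, 108.

Chiu, G., Lockhart, R., and Routledge, R. (2002). Bent-cable asymptotics when the bend is missing. \emph{Statistics \& Probability Letters}, 59.

Chiu, G., Lockhart, R., and Routledge, R. (2006). Bent-cable regression theory and applications. \emph{Journal of the American Statistical Association}, 101.

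Das, S., Roberts, M. J., and Tybout, J. R. (2007). Market entry costs, producer heterogeneity, and export dynamics. \emph{Econometrica}, 75.

Eaton, J., Kortum, S., and Kramarz, F. (2011). An anatomy of international trade: Evidence from French firms. \emph{Econometrica}, 79.

Egger, P. H. and Wang, Y. (2025). Estimating export-productivity cutoff contours with profit data: A novel threshold estimation approach. arXiv:2502.03406.

Hansen, B. E. (2017). Regression kink with an unknown threshold. \emph{Journal of Business \& Economic Statistics}, 35.

Helpman, E., Itskhoki, O., Muendler, M.-A., and Redding, S. J. (2017). Trade and inequality: From theory to estimation. \emph{Review of Economic Studies}, 84.

Hidalgo, J., Lee, J., and Seo, M. H. (2019). Robust inference for threshold regression models. \emph{Journal of Econometrics}, 210.

Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

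K\"uchenhoff, H. and Carroll, R. J. (1997). Segmented regression with errors in predictors: Semi-parametric and parametric methods. \emph{Statistics in Medicine}, 16.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Annals of Statistics}, 24.

Lee, Y. and Wang, Y. (2023). Threshold regression with nonparametric sample splitting. \emph{Journal of Econometrics}, 235.

Lepski, O. V. (1991). Asymptotically minimax adaptive estimation I. \emph{Theory of Probability and Its Applications}, 36.

Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. \emph{Probability Theory and Related Fields}, 117.

McFadden, D. (1981). Econometric models of probabilistic choice. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.

Melitz, M. J. (2003). The impact of trade on intra-industry reallocations and aggregate industry productivity. \emph{Econometrica}, 71.

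Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics}, 48.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13.
\par}

\appendix
\section{Details of the Asymptotic Properties}
Fix an integer $d\ge1$ and constants $s>0$, $s_f>(d+1)/3$, and $L\ge4$. With $k=\lceil s\rceil-1$, let $\mathcal H^s$ be the class of functions whose partial derivatives up to order $k$ are bounded by $L$, and whose derivatives of order $k$ are H\"older continuous with exponent $s-k$ and constant $L$.

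\begin{assumption}[Identification]\label{ass:id}\leavevmode
\begin{enumerate}
\item Model \eqref{eq:model} holds with $|\beta|\le L$ and $1/L\le|\delta|\le L$.
\item $|\Gamma_i|\le1$, and $\Gamma_i$ is independent of $g_i$ given $m_i$.
\item $(g_i,m_i)$ has a density $f$ on $[-2,2]\times[0,1]^d$ with $1/L\le f\le L$.
\end{enumerate}
\end{assumption}

Define the gap
\[
\mathcal E(g,m)=\E[(g-\Gamma_i)_+|m_i=m]-(g-\gamma(m))_+,
\]
and write $\mu(g,m)=\E[\pi_i|g_i=g,m_i=m]$ and $\bar D=\int D(m)\,dm$. Note that $\bar D/L^2\le D\le L^2\bar D$.

\begin{theorem}\label{thm:id}
Under Assumption \ref{ass:id},
\begin{equation}\label{eq:mu}
\begin{aligned}
\mu(g,m)&=\alpha(m)+\beta g+\delta\int_{-2}^gp(t,m)\,dt\\
&=\alpha(m)+\beta g+\delta(g-\gamma(m))_++\delta\mathcal E(g,m).
\end{aligned}
\end{equation}
The parameters $(\alpha,\beta,\delta,p)$ are identified up to null sets. The gap is $1$-Lipschitz in $g$ and satisfies
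\begin{equation}\label{eq:gap}
0\le\mathcal E(g,m)\le D(m)/2,\qquad \mathcal E(\gamma(m)+t,m)+\mathcal E(\gamma(m)-t,m)\ge D(m)-t\quad(t\ge0).
\end{equation}
Moreover, the infimum of $\mathbb P\big(1[g_i\ge\Gamma_i]\ne1[g_i\ge\tilde\gamma(m_i)]\big)$ over measurable contours $\tilde\gamma$ lies between $\bar D/(2L)$ and $L\bar D$.
\end{theorem}

\begin{assumption}[Asymptotics]\label{ass:a}\leavevmode
\begin{enumerate}
\item $\alpha,\gamma\in\mathcal H^s$ and $f\in\mathcal H^{s_f}$.
\item $\E[u_i^2|g_i,m_i]\ge1/L$ and $\E[\exp(u_i^2/L)|g_i,m_i]\le2$.
\end{enumerate}
\end{assumption}

Assumption \ref{ass:a}.1 restricts only the mean of the cutoff distribution. That distribution may have atoms, and its shape may vary arbitrarily with $m$. With one surrogate, a Lipschitz density $f$ suffices. Assumption \ref{ass:a}.2 permits heteroskedasticity of unknown form.

Let $\mathcal P$ be the class of laws satisfying both assumptions, and let $D_P$ be the value of \eqref{eq:D} under $P$. The minimax testing risk is
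\[
\mathcal R_n(\rho)=\inf_{\text{tests}}\Big\{\sup_{P\in\mathcal P:\,D_P=0}P(\text{reject})+\sup_{P\in\mathcal P:\,D_P\ge\rho}P(\text{accept})\Big\}.
\]
Set $\ell_n=(\log n)^{s/(8s+4d)}$ if $r_*\le s/d<1$, and $\ell_n=1$ otherwise.

\begin{theorem}\label{thm:detect}
Let $\rho_n$ be given by \eqref{eq:rho}. For every $\varepsilon\in(0,1)$, there are constants $c_\varepsilon,C_\varepsilon>0$ such that
\[
\liminf_{n\to\infty}\mathcal R_n(c_\varepsilon\rho_n)\ge1-\varepsilon,\qquad \limsup_{n\to\infty}\mathcal R_n(C_\varepsilon\ell_n\rho_n)\le\varepsilon .
\]
The lower bound holds even if $\alpha$, $\beta$, $\delta$, and $f$ are known and the errors are known to be independent standard normal.
\end{theorem}

The first two exponents in \eqref{eq:rho} coincide at $s=d$. The last two coincide when $4s^2+sd-d^2=0$, which gives $s/d=r_*$.

For the exact result, define the signal-to-noise index $I_P=\delta^2f_0/\sigma_u^2$, where $\sigma_u^2$ is the essential supremum of $\E[u_i^2|g_i,m_i]$. Let $\Phi$ be the standard normal distribution function and $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$.

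\begin{theorem}\label{thm:exact}
Let $s>d$, $\kappa,I>0$, $\varepsilon\in(0,1)$, and $b=\kappa n^{-1/3}$. Compute \eqref{eq:t} with the pilot of Lemma \ref{lem:pilot}, using $\lfloor n/\log n\rfloor$ observations and the smallest admissible cube size. Let $\mathcal A_n=\{P\in\mathcal P:D_P\ge b,\ I_P\ge I\}$.
\begin{enumerate}
\item Uniformly over $P\in\mathcal P$ with $D_P=0$, $t_n\overset d\to\mathcal N(0,1)$.
\item $\displaystyle\liminf_{n\to\infty}\inf_{P\in\mathcal A_n}P(t_n>z_\varepsilon)\ge\Phi\big(\sqrt{I\kappa^3/6}-z_\varepsilon\big)$.
\item Let $P_0\in\mathcal P$ have $D_{P_0}=0$, $I_{P_0}=I$, $\sup|\gamma|<1$, and normal errors independent of $(g_i,m_i)$. Every sequence of tests with asymptotic level $\varepsilon$ under $P_0$ satisfies
\[
\limsup_{n\to\infty}\inf_{P\in\mathcal A_n}P(\mathrm{reject})\le\Phi\big(\sqrt{I\kappa^3/6}-z_\varepsilon\big).
\]
\end{enumerate}
\end{theorem}

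Part 3 also applies to tests that know the contour and the slopes. Estimating them therefore costs no worst-case power when $s>d$. The least favorable population consists of two equally frequent, unobserved types with cutoffs $\gamma(m)\pm b$.

Finally, let $\mathcal P_\sigma\subset\mathcal P$ contain the laws with $|\Gamma_i-\gamma(m_i)|\le\sigma$ for which every conditional quantile $\gamma_\tau(m)$ of $\Gamma_i$, $\tau\in(0,1)$, belongs to $\mathcal H^s$. No smoothness in $\tau$ is required. The loss is
\[
\|\hat p-p\|_1=\int_{[0,1]^d}\int_{-2}^2|\hat p(g,m)-p(g,m)|\,dg\,dm .
\]
It is the integrated error in the entry probability. For estimates that are distribution functions on $[-2,2]$, it also equals the average absolute error of the quantile contours.

\begin{theorem}\label{thm:recover}
Let $r_n(\sigma)$ be given by \eqref{eq:r}. There are constants $c,C>0$ and an estimator $\hat p$ that does not depend on $\sigma$ such that, for all large $n$ and all $\sigma\in[0,1]$,
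\[
c\,r_n(\sigma)\le\inf_{\tilde p}\sup_{P\in\mathcal P_\sigma}\E_P\|\tilde p-p\|_1\le\sup_{P\in\mathcal P_\sigma}\E_P\|\hat p-p\|_1\le C\,r_n(\sigma).
\]
\end{theorem}

\section{Proofs}
Constants $c,C$ may change between lines. They depend only on $(s,s_f,d,L)$ and, where relevant, $\kappa$. Norms refer to Lebesgue measure, $n$ is large, and order symbols are uniform over $\mathcal P$. A statistic that is undefined on some sample is set to zero there.

\begin{proof}[Proof of Theorem \ref{thm:id}]
Conditional independence and $(g-\Gamma)_+=\int_{-2}^g1[\Gamma\le t]\,dt$ give \eqref{eq:mu}. The function $\mu$ equals $\alpha(m)+\beta g$ for $g\le-1$ and has slope $\beta+\delta$ for $g\ge1$. This identifies $\alpha$, $\beta$, and $\delta$. Its right derivative $\beta+\delta p$ then identifies $p$.

Fix $m$ and let $V=\Gamma-\gamma(m)$. Since $\E[V|m]=0$, for $t\ge0$ we have
\[
\mathcal E(\gamma(m)+t,m)=\E[(V-t)_+|m],\qquad \mathcal E(\gamma(m)-t,m)=\E[(-V-t)_+|m].
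\]
Both expressions are nonnegative, nonincreasing, and $1$-Lipschitz in $t$, and they equal $D(m)/2$ at zero. Their sum is $\E[(|V|-t)_+|m]\ge D(m)-t$. This proves \eqref{eq:gap}.

For the last claim we may take $|\tilde\gamma|\le1$. The misclassification probability is
\[
\int\E\Big[\Big|\int_{\tilde\gamma(m)}^{\Gamma}f(g,m)\,dg\Big|\ \Big|\ m\Big]dm .
\]
It is at most $L\bar D$ for $\tilde\gamma=\gamma$. It is always at least $\bar D/(2L)$, because
\[
D(m)\le\E\big[|\Gamma-\tilde\gamma(m)|\,\big|\,m\big]+|\tilde\gamma(m)-\gamma(m)|\le2\,\E\big[|\Gamma-\tilde\gamma(m)|\,\big|\,m\big].\qedhere
\]
\end{proof}

\subsection{The Pilot Estimators}
The functions $1$, $g$, $g1[g>0]$, and $-1[g>0]$ are linearly independent on $\{3/2\le|g|\le2\}$. Let $\omega_\alpha,\omega_\beta,\omega_\delta,\omega_\gamma$ be the dual basis in their span, extended by zero. These weights are bounded, and
\begin{equation}\label{eq:dual}
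\int(\omega_\alpha,\omega_\beta,\omega_\delta,\omega_\gamma)(g)\,\mu(g,m)\,dg=(\alpha(m),\beta,\delta,\delta\gamma(m)).
\end{equation}
Partition $[0,1]^d$ into cubes of side $h$. Let $\mathcal V_h$ be the space of functions that are polynomials of degree less than $s$ on each cube. For a pilot sample of size $N$, call $h$ \emph{admissible} if $1/h$ is a power of two and
\[
N^{-1/(2s+d)}\le h\le2(\log N/N)^{1/(2s+d)}.
\]

\begin{lemma}\label{lem:pilot}
For admissible $h$, there are estimators $\hat\alpha,\hat\gamma\in\mathcal V_h$, $\hat\beta$, $\hat\delta$, and $\hat f$ with the following property. Let
\[
a(m)=|\hat\alpha(m)-\alpha(m)|+|\hat\gamma(m)-\gamma(m)|+|\hat\beta-\beta|+|\hat\delta-\delta|.
\]
For every $P\in\mathcal P$, with probability at least $1-C/N$,
\[
\|a\|_2\le Ch^s,\qquad \|a\|_\infty\le Ch^s+C\sqrt{\frac{\log N}{Nh^d}},\qquad \|f/\hat f-1\|_\infty+|\delta/\hat\delta-1|\le CN^{-1/5}.
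\]
\end{lemma}

\begin{proof}
On each cube, and separately for $g\le-1$ and $g\ge1$, regress $\pi$ on $g$ and the monomials of degree less than $s$ in the coordinates rescaled to the unit cube. The true regression functions are $\alpha+\beta g$ and $(\alpha-\delta\gamma)+(\beta+\delta)g$.

The expected Gram matrices, divided by $Nh^d$, have eigenvalues in $[c,C]$. Since $Nh^d\ge N^{2s/(2s+d)}$, Bernstein's inequality gives the same for all sample Gram matrices outside an event of probability $C/N$. Given such a design, each coefficient vector differs from the slope and Taylor coefficients of the true function by $O(h^s)$ plus a centered sub-Gaussian vector. These vectors are independent across cubes and have scale $C(Nh^d)^{-1/2}\le Ch^s$.

By a union bound, the largest coefficient error is at most $Ch^s+C\sqrt{\log N/(Nh^d)}$. By Bernstein's inequality for the squared norms, the mean squared error over the $h^{-d}$ cubes is at most $Ch^{2s}$. Both statements fail with probability at most $C/N$.

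Let $\hat\alpha$ and $\hat\alpha^+$ be the fitted polynomial parts on the left and right. Let $\hat\beta$ be the average left slope and $\tilde\delta$ the average difference between the right and left slopes. Both averages have error $O(h^s)$.

Let $\hat f$ be the projection density estimator on piecewise polynomials of degree less than $s_f$, with cubes of side of order $(\log N/N)^{1/(2s_f+d+1)}$. Taylor's theorem and Bernstein's inequality give
\[
\|\hat f-f\|_\infty\le C(\log N/N)^{s_f/(2s_f+d+1)}
\]
with probability at least $1-C/N$. This is $O(N^{-1/5})$, because $s_f>(d+1)/3$.

If $h^s\le N^{-1/5}$, set $\hat\delta=\tilde\delta$. Otherwise set $\hat\delta=N^{-1}\sum_i\omega_\delta(g_i)\pi_i/\hat f(g_i,m_i)$. With $f$ in place of $\hat f$, this is an average of sub-Gaussian variables with mean $\delta$, by \eqref{eq:dual}. Replacing $f$ by $\hat f$ changes it by at most $CN^{-1/5}N^{-1}\sum_i|\pi_i|$. In both cases, $|\hat\delta-\delta|\le C\min\{h^s,N^{-1/5}\}$ with probability at least $1-C/N$. Setting $\hat\gamma=(\hat\alpha-\hat\alpha^+)/\hat\delta$ completes the proof.
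\end{proof}

In the analysis of all three procedures, we condition on a pilot sample for which these bounds hold. Sums run over the remaining $n_1=n-N$ observations, and $\hat f_i=\hat f(g_i,m_i)$. We then have $\|a\|_\infty=o(1)$, $\sgn\hat\delta=\sgn\delta$, and $\E[R_i^4|g_i,m_i]\le C$. By \eqref{eq:mu},
\begin{equation}\label{eq:res}
\bar R(g,m):=\E[R_i|g_i=g,m_i=m]=\delta\mathcal E(g,m)+O(a(m)).
\end{equation}

\subsection{Upper Bounds for Detection}
\begin{lemma}\label{lem:tent}
For $b=\kappa n^{-1/3}$, the variables in \eqref{eq:t} satisfy $\E X_i^2+\E X_i^4\le Cb$ and
\[
\E X_i\ge(1-o(1))\,|\delta|f_0\Big(\frac{bD}2-\frac{b^2}6\Big)-Cb\|a\|_2 .
\]
If $D=0$, then $|\E X_i|\le Cb\|a\|_2$.
\end{lemma}

\begin{proof}
The kernel is nonzero with probability $O(b)$, which gives the moment bounds. By \eqref{eq:res},
\[
\E X_i=|\delta|\iint K(t/b)\,\mathcal E(\hat\gamma(m)+t,m)f(\hat\gamma(m)+t,m)\,dt\,dm+O(b\|a\|_2).
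\]
The integral vanishes if $D=0$. In general its integrand is nonnegative, and $f(\hat\gamma(m)+t,m)\ge(1-o(1))f(\gamma(m),m)$ for $|t|\le b$. Since $\mathcal E$ is $1$-Lipschitz, replacing $\hat\gamma$ by $\gamma$ in its argument costs $O(b\|a\|_2)$. Finally, \eqref{eq:gap} gives
\[
\int K(t/b)\,\mathcal E(\gamma(m)+t,m)\,dt\ge\int_0^b\Big(1-\frac tb\Big)(D(m)-t)\,dt=\frac{bD(m)}2-\frac{b^2}6 .
\]
Integrating against $f(\gamma(m),m)\,dm$ yields the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:detect}]
Take $N=\lfloor n/2\rfloor$. If $s\ge d$, use the smallest admissible cube size and $b=n^{-1/3}$, so that $\|a\|_2\le Cb$. By Lemma \ref{lem:tent}, $n_1^{-1}\sum_iX_i$ has standard deviation $O(b^2)$. Its mean is $O(b^2)$ if $D=0$ and at least $cbD-Cb^2$ in general. Rejecting when it exceeds a large multiple of $b^2$ proves the claim, by Chebyshev's inequality.

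Now let $s<d$. We proceed in four steps.

\emph{Step 1: The statistic.} Use the largest admissible cube size for the pilot. Put $b=C_1(\log n/n)^{s/(2s+d)}$, with $C_1$ so large that $\|a\|_\infty\le b/2$. Define
\[
e=\gamma-\hat\gamma,\qquad \zeta=n^{-1/5},\qquad v_n=\sqrt{b/n}+n^{-4s/(4s+d)} .
\]
Then $\sqrt{v_n}\le C\ell_n\rho_n$. We will use
\begin{equation}\label{eq:orders}
\sqrt{v_n}=o(b),\qquad \zeta^2=o(b),\qquad \zeta b^2=o(v_n).
\end{equation}
The first two relations follow from $n^{1/3}b\to\infty$ and $2s/(4s+d)>s/(2s+d)$. The third follows from
\[
\frac{4s}{4s+d}-\frac{2s}{2s+d}=\frac{2}{8s/d+6+d/s}\le\frac2{6+4\sqrt2}<\frac15 .
\]

Let $H_b$ be the Huber function, equal to $x^2/2$ for $|x|\le b$ and to $b|x|-b^2/2$ otherwise. Direct integration shows that, for every $x$,
\begin{equation}\label{eq:huber}
\int_{-b}^b(t-x)_+\,dt=\frac{b^2}2-bx+H_b(x).
\end{equation}
Define the weights
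\begin{align*}
\omega_2(g,m)&=\omega_\gamma(g)-\hat\gamma(m)\omega_\delta(g),\\
\omega_1(g,m)&=1[|g-\hat\gamma(m)|\le b]-2b\,\omega_\alpha(g)-2b\,\hat\gamma(m)\omega_\beta(g)-\tfrac{b^2}2\omega_\delta(g)+b\,\omega_2(g,m).
\end{align*}
Both are bounded, and $\int(|\omega_1|+\omega_1^2)\,dg\le Cb$. By \eqref{eq:dual} and \eqref{eq:huber}, we have $\int\omega_1\mu\,dg=\delta\E[H_b(\Gamma-\hat\gamma(m))|m]$ and $\int\omega_2\mu\,dg=\delta e(m)$. The fitted regression function has the same form with its cutoff equal to $\hat\gamma(m)\in[-3/2,3/2]$, so both integrals vanish for it. Hence
\begin{equation}\label{eq:ident}
\int\omega_1\bar R\,dg=\delta\,\E[H_b(\Gamma-\hat\gamma(m))|m],\qquad\int\omega_2\bar R\,dg=\delta e(m).
\end{equation}

Take a dyadic $h$ of order $n^{-2/(4s+d)}$. It is smaller than the pilot cube size, so $\hat\gamma\in\mathcal V_h$. Let $\Pi$ denote both the orthogonal projection onto $\mathcal V_h$ and its kernel. With $Z_i=\omega_2(g_i,m_i)R_i/(\hat\delta\hat f_i)$, the statistic is $T=T_1-T_2$, where
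\[
T_1=\frac1{n_1}\sum_i\frac{\omega_1(g_i,m_i)R_i}{\hat\delta\hat f_i},\qquad T_2=\frac1{2n_1(n_1-1)}\sum_{i\ne j}Z_i\,\Pi(m_i,m_j)\,Z_j .
\]

\emph{Step 2: The means.} By \eqref{eq:gap} and \eqref{eq:res}, $|\bar R|\le C(b+D(m))$. Lemma \ref{lem:pilot} and \eqref{eq:ident} give
\begin{align}
\E T_1&=(1+O(\zeta))\int\E[H_b(\Gamma-\hat\gamma(m))|m]\,dm+O\big(\zeta b(b+\bar D)\big),\label{eq:T1}\\
\E T_2&=\tfrac12\|\Pi\tilde e\|_2^2,\qquad |\tilde e(m)-e(m)|\le C\zeta(b+D(m)),\label{eq:T2}
\end{align}
where $\tilde e(m)=\int\omega_2\bar Rf/(\hat\delta\hat f)\,dg$.

If $D=0$, the integral in \eqref{eq:T1} is $\|e\|_2^2/2$, because $|e|\le b/2$. Moreover, $\|e\|_2^2-\|\Pi e\|_2^2=\|\gamma-\Pi\gamma\|_2^2\le Ch^{2s}$. Thus
\begin{equation}\label{eq:null}
|\E T|\le C(h^{2s}+\zeta b^2)\le Cv_n\qquad\text{if }D=0 .
\end{equation}

For general $P$, set $S=\int H_{b/2}(D(m))\,dm$. When $|e|\le b/2$,
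\[
H_b(e+x)-\frac{e^2}2-ex\ge H_{b/2}(x)\quad\text{for all }x.
\]
Indeed, both sides vanish together with their first derivatives at $x=0$, and their second derivatives satisfy $1[|e+x|\le b]\ge1[|x|\le b/2]$. Substitute $x=\Gamma-\gamma(m)$ and apply Jensen's inequality to $|x|$. The integral in \eqref{eq:T1} is then at least $\|e\|_2^2/2+S$. By \eqref{eq:T2},
\[
\E T_2\le\tfrac12\|\tilde e\|_2^2\le\tfrac12\|e\|_2^2+C\zeta b(b+\bar D)+C\zeta^2\int D(m)^2dm .
\]
For $0\le x\le2$, we have $bx\le2H_{b/2}(x)+b^2/4$ and $x^2\le(8/b)H_{b/2}(x)$. Together with \eqref{eq:orders} and Jensen's inequality, this gives
\begin{equation}\label{eq:alt}
\E T\ge(1-C\zeta-C\zeta^2/b)S-C\zeta b^2\ge\tfrac12H_{b/2}(\bar D)-v_n .
\end{equation}

\emph{Step 3: The variances.} We have $\Var T_1\le Cb/n$. The kernel $Z_1\Pi(m_1,m_2)Z_2$ has conditional mean $Z_1(\Pi\tilde e)(m_1)$ given the first observation. Its second moment is at most $C\iint\Pi^2=C\dim\mathcal V_h\le Ch^{-d}$. Also, $\|\tilde e\|_2^2\le C(b^2+\zeta^2)\le Cb$. The variance formula for $U$-statistics gives $\Var T_2\le C(b/n+h^{-d}/n^2)$. Therefore $\Var T\le Cv_n^2$.

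\emph{Step 4: The test.} Reject when $T>Mv_n$. By \eqref{eq:null} and Chebyshev's inequality, the type I error is at most $\varepsilon/2$ for large $M$. If $D\ge M'\sqrt{v_n}$, then $\bar D\ge M'\sqrt{v_n}/L^2$. Since $\sqrt{v_n}=o(b)$, \eqref{eq:alt} gives $\E T\ge(M'^2/(4L^4)-1)v_n$. For large $M'$, the type II error is also at most $\varepsilon/2$.
\end{proof}

\subsection{Lower Bounds for Detection}
The \emph{benchmark} has $\alpha=\beta=0$, $\delta=1$, a uniform design, and independent standard normal errors. Let $\phi$ be the standard normal density, and write $\phi_t(y|g)=\phi(y-(g-t)_+)$.

Fix a nonzero $C^\infty$ function $\eta$ with $0\le\eta\le1$ and compact support in $(0,1)^d$. For a partition into cubes of side $h$, let $\eta_k$ be its copy rescaled to cube $k$. There is a constant $c_0\in(0,1/2]$ such that $t_0+\sum_kt_k\eta_k\in\mathcal H^s$ whenever $|t_0|\le1$ and all other coefficients satisfy $|t_k|\le c_0h^s$.

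\begin{lemma}\label{lem:second}
Let $\phi_*$ be any mixture of unit-variance normal densities with means in $[0,3]$, and let $\|\psi\|_*^2=\int\psi^2/\phi_*$. For $\nu,\nu'\in[0,3]$, $|g|\le2$, and $\sigma\ge0$ with $|t|+\sigma\le1$,
\begin{gather*}
\|\phi(\cdot-\nu)-\phi(\cdot-\nu')\|_*\le C|\nu-\nu'|,\\
\big\|\tfrac12(\phi_{t+\sigma}+\phi_{t-\sigma})(\cdot|g)-\phi_t(\cdot|g)\big\|_*\le C\big(\sigma1[|g-t|<\sigma]+\sigma^2\big).
\end{gather*}
\end{lemma}

\begin{proof}
Let $B(y)=\max_{j=1,2}\sup_{\nu\in[0,3]}|\phi^{(j)}(y-\nu)|$. Since $\phi_*(y)\ge\min\{\phi(y),\phi(y-3)\}$, we have $\|B\|_*\le C$. The first difference is at most $|\nu-\nu'|B$ in absolute value, and the second is at most $\sigma B$. If $|g-t|\ge\sigma$, then $(g-\cdot)_+$ is affine on $[t-\sigma,t+\sigma]$, and Taylor's theorem improves the latter bound to $\sigma^2B$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:detect}]
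We work in the benchmark. Let $\mathsf H^2$ be the squared Hellinger distance between a mixture of null laws and a mixture of alternatives for the whole sample. Every test has total error at least $1-\mathsf H$. It thus suffices to make $\mathsf H$ small with $D$ equal to a small multiple of each term in \eqref{eq:rho}. The second and third terms are needed only for $s<d$. Below, the $\xi_i$ are independent random signs, one for each firm, and $\kappa\in(0,c_0]$ is small. Constants in this proof do not depend on $\kappa$.

\emph{The first term.} Compare $\Gamma_i=0$ with $\Gamma_i=\sigma\xi_i$, for which $D=\sigma$. By Lemma \ref{lem:second}, the $\chi^2$ divergence for one observation is at most $C\sigma^3$. For $\sigma=\kappa n^{-1/3}$, we get $\mathsf H^2\le C\kappa^3$.

For the other two terms, the priors are independent across cubes of side $h$. Given the cube to which each observation belongs, both mixtures are products over cubes. Subadditivity gives
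\begin{equation}\label{eq:cells}
\mathsf H^2\le h^{-d}\,\E\,\mathsf H_M^2,\qquad M\sim\mathrm{Binomial}(n,h^d),
\end{equation}
where $\mathsf H_M^2$ is the squared distance for $M$ observations in one cube. If $\vartheta\ge0$ and $nh^d\vartheta$ are bounded, differentiating the binomial generating function gives
\begin{equation}\label{eq:binom}
\E[Me^{\vartheta M}]\le Cnh^d,\qquad\E[M(M-1)e^{\vartheta M}]\le C(nh^d)^2 .
\end{equation}

\emph{The second term.} Set $h=1/\lceil n^{1/(2s+d)}\rceil$, $A=c_0h^s$, and $\sigma=\kappa(A/n)^{1/4}$. Then $nh^dA^2\le1$, and $\sigma\le A$ because $s<d$. Draw the $t_k$ independently and uniformly from $[-A,A]$. Compare
\[
\Gamma_i=\sum_kt_k\eta_k(m_i)\qquad\text{with}\qquad\Gamma_i=\sum_k(t_k+\sigma\xi_i)\eta_k(m_i).
\]
All these laws lie in $\mathcal P$. The alternatives have $D=\sigma\int\eta$, which is of order $\kappa n^{-(3s+d)/(8s+4d)}$.

Fix a cube and drop its index. Let $\E_t$ denote the prior average, and put
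\[
\bar\mu(g,m)=\E_t(g-t\eta(m))_+,\qquad\nu_t(g,m)=(g-t\eta(m))_+-\bar\mu(g,m).
\]
Then $\E_t\nu_t=0$ and $|\nu_t|\le|t|+A$. As the reference law for one observation, let $(g,m)$ be uniform over $[-2,2]$ times the cube, and let $z=\pi-\bar\mu(g,m)$ be independent standard normal. Write $\E_*$ and $\langle\cdot,\cdot\rangle$ for the corresponding expectation and inner product. The cutoff $t\eta$ has likelihood ratio $\Lambda_t=\exp(\nu_tz-\nu_t^2/2)$.

Define $\Delta_t=\frac12(\Lambda_{t+\sigma}+\Lambda_{t-\sigma})-\Lambda_t$. The two mixtures have likelihood ratios
\[
\bar\Lambda_0=\E_t\prod_{i\le M}\Lambda_{t,i},\qquad\bar\Lambda_1=\E_t\prod_{i\le M}(\Lambda_{t,i}+\Delta_{t,i}).
\]
Jensen's inequality and $\E_t\nu_t=0$ give the pointwise bound $\bar\Lambda_0\ge\exp(-\frac12\sum_i\E_t\nu_{t,i}^2)\ge e^{-2MA^2}$. Therefore
\[
\mathsf H_M^2\le\E_*\big[(\bar\Lambda_1-\bar\Lambda_0)^2/\bar\Lambda_0\big]\le e^{2MA^2}\,\E_*(\bar\Lambda_1-\bar\Lambda_0)^2 .
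\]
For independent prior draws $t,t'$, let $Q(x,y)=\langle\Lambda_t+x\Delta_t,\Lambda_{t'}+y\Delta_{t'}\rangle$. With subscripts denoting partial derivatives,
\begin{align*}
\E_*(\bar\Lambda_1-\bar\Lambda_0)^2&=\E_{t,t'}\big[Q(1,1)^M-Q(1,0)^M-Q(0,1)^M+Q(0,0)^M\big]\\
&=\E_{t,t'}\int_0^1\!\!\int_0^1\big[MQ^{M-1}Q_{xy}+M(M-1)Q^{M-2}Q_xQ_y\big]dx\,dy .
\end{align*}

We bound the factors in turn. On $[0,1]^2$, $Q$ is a convex combination of terms $\E_*\exp(\nu_{t_1}\nu_{t_2})$ with $|t_1|,|t_2|\le2A$. Hence $0<Q\le e^{9A^2}$.

Let $1_t=1[|g-t\eta|<\sigma\eta]$, so that $\E_*1_t\le\sigma$. By Lemma \ref{lem:second}, conditionally on $(g,m)$, the $L^2$ norm of $\Delta_t$ is at most $C(\sigma1_t+\sigma^2)$, and that of $\Lambda_{t'}+y\Delta_{t'}-1$ is at most $CA$. Since $\E_*\Delta_t=0$, the conditional Cauchy--Schwarz inequality gives
\[
|Q_x|=|\langle\Delta_t,\Lambda_{t'}+y\Delta_{t'}-1\rangle|\le CA\sigma^2,
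\]
and the same bound holds for $Q_y$.

Finally, $1_t1_{t'}=0$ unless $|t-t'|<2\sigma$. Thus
\[
|Q_{xy}|=|\langle\Delta_t,\Delta_{t'}\rangle|\le C\sigma^3\,1[|t-t'|<2\sigma]+C\sigma^4 .
\]
The indicator has prior mean at most $2\sigma/A$. This is the step at which uncertainty about the position of the strip reduces the information. Combining the bounds,
\[
\mathsf H_M^2\le Ce^{11MA^2}\big\{M\sigma^4/A+M(M-1)A^2\sigma^4\big\}.
\]
By \eqref{eq:cells} and \eqref{eq:binom}, $\mathsf H^2\le Cn\sigma^4(1/A+nh^dA^2)\le C\kappa^4$.

\emph{The third term.} Set $h=1/\lceil n^{2/(4s+d)}\rceil$ and $\sigma=\kappa h^s$. Under the null, let $\Gamma_i=\sigma\sum_k\theta_k\eta_k(m_i)$, with one random sign $\theta_k$ for each cube. Under the alternative, let $\Gamma_i=\sigma\xi_i\sum_k\eta_k(m_i)$, so that $\gamma=0$ and $D=\sigma\int\eta$.

Within a cube, the laws with cutoffs $\pm\sigma\eta$ have likelihood ratios $1\pm W$ relative to the alternative. Here $\E W=0$, and $\vartheta=\E W^2\le C\sigma^2$ by Lemma \ref{lem:second}. Bounding $\mathsf H_M^2$ by the $\chi^2$ divergence gives
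\[
\mathsf H_M^2\le\tfrac12\big[(1+\vartheta)^M+(1-\vartheta)^M\big]-1\le M(M-1)\vartheta^2e^{\vartheta M}.
\]
Since $nh^d\sigma^2\le1$, \eqref{eq:cells} and \eqref{eq:binom} yield $\mathsf H^2\le Cn^2h^d\sigma^4\le C\kappa^4$. Taking $\kappa$ small completes the proof.
\end{proof}

\subsection{The Exact Power Bound}
\begin{proof}[Proof of Theorem \ref{thm:exact}]
Since $s>d$, we have $\|a\|_2\le C(\log n/n)^{s/(2s+d)}=o(b)$. Also, $n_1/n\to1$. For Parts 1 and 2, take any sequence of laws in the relevant class and of pilot samples satisfying Lemma \ref{lem:pilot}. By passing to subsequences, we may assume that $D/b$ is bounded or tends to infinity.

If $D/b\to\infty$, Lemma \ref{lem:tent} shows that $\sum_iX_i/\sqrt{nb}$ has bounded variance and a mean tending to infinity. Since $\sum_iX_i^2/(nb)=O_p(1)$, we obtain $t_n\to\infty$ in probability.

Suppose that $D/b$ is bounded. We have $\E[(R_i-u_i)^2|g_i,m_i]\le C(D(m_i)+a(m_i)^2)$. Writing $K_i$ for the kernel weight, it follows that $\E X_i^2=\E[K_i^2u_i^2]+o(b)$. Since $\int K^2=2/3$,
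\[
cb\le\E X_i^2\le\tfrac23bf_0\sigma_u^2(1+o(1)).
\]
By \eqref{eq:gap} and \eqref{eq:res}, $\E X_i=O(b^2)$. Moreover, $\E X_i^4/(n(\E X_i^2)^2)\le C/(nb)\to0$. Lyapunov's theorem for the numerator of $t_n$ and Chebyshev's inequality for its denominator give
\[
t_n-\frac{\sqrt{n_1}\,\E X_i}{(\E X_i^2)^{1/2}}\overset d\to\mathcal N(0,1).
\]
If $D=0$, the centering is $o(\sqrt{nb^3})=o(1)$, which proves Part 1. If $P\in\mathcal A_n$, Lemma \ref{lem:tent} gives $\E X_i\ge(1-o(1))|\delta|f_0b^2/3$. The centering is then at least $(1-o(1))\sqrt{I\kappa^3/6}$, which proves Part 2.

For Part 3, change $P_0$ only by setting $\Gamma_i=\gamma(m_i)+b\xi_i$, with independent random signs $\xi_i$. The resulting law lies in $\mathcal A_n$ for large $n$. Put $\nu_\pm=\delta\{(g-\gamma(m)\mp b)_+-(g-\gamma(m))_+\}$. The likelihood ratio of one observation relative to $P_0$ is $1+W$, where
\[
W=\frac12\sum_\pm\exp\Big(\frac{\nu_\pm u-\nu_\pm^2/2}{\sigma_u^2}\Big)-1=\frac{\delta\,(b-|g-\gamma(m)|)_+}{2\sigma_u^2}\,u+O(b^2e^{C|u|}).
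\]
Under $P_0$, we have $\E W=0$, $n\E W^4\to0$, and
\[
n\E W^2=n\,\frac{\delta^2}{4\sigma_u^2}\cdot\frac23b^3f_0+o(1)\to\lambda^2:=I\kappa^3/6 .
\]
Hence $\sum_i\log(1+W_i)=\sum_iW_i-\lambda^2/2+o_p(1)\overset d\to\mathcal N(-\lambda^2/2,\lambda^2)$. By the Neyman--Pearson lemma and Le Cam's third lemma, the limiting power against this sequence is at most $\Phi(\lambda-z_\varepsilon)$.
\end{proof}

\subsection{Recovery of the Cutoff Distribution}
\begin{proof}[Proof of Theorem \ref{thm:recover}]
Take $N=\lfloor n/2\rfloor$ and the smallest admissible cube size, so that $\|a\|_2\le Cw_n$. Define
\[
J_n=\lceil n^{s/(5s+d)}\rceil,\qquad b_0=w_n,\qquad b_J=(J^2/n)^{s/(3s+d)}\quad(1\le J\le J_n).
\]
The sequence $b_J$ increases in $J$. We also have $b_{J_n}\le Cn^{-s/(5s+d)}$, $J_nb_{J_n}\ge1$, and $J_nn^{-1/5}\to0$.

\emph{Step 1: Candidates.} Fix $J\ge1$ and write $b=b_J$. The class $\mathcal H^s$ has a $b$-net in the supremum norm with log-cardinality at most $Cb^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Truncate its elements to $[-1,1]$. Let $\mathcal Q_J$ contain all functions
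\[
q(g,m)=\frac1J\sum_{j=1}^J1[\tilde\gamma_j(m)\le g]
\]
with each $\tilde\gamma_j$ in the net. Then $\log|\mathcal Q_J|\le CJb^{-d/s}$.

Choose $q^*\in\mathcal Q_J$ with $\tilde\gamma_j$ within $b$ of the quantile contour $\gamma_{(j-1/2)/J}$. The quantiles increase in $\tau$ over a range of length at most $2\sigma$. Hence
\begin{equation}\label{eq:approx}
\|p-q^*\|_1\le\int\sum_{j=1}^J\int_{(j-1)/J}^{j/J}|\gamma_\tau(m)-\tilde\gamma_j(m)|\,d\tau\,dm\le2\sigma/J+b .
\end{equation}

\emph{Step 2: Comparison functions.} For $q,q'\in\mathcal Q_J$, let
\[
\psi_{q,q'}(g,m)=\frac1{2b}\int_{g-b}^{g+b}\sgn(q-q')(t,m)\,dt,
\]
and let $\Psi_J$ collect these functions. As a function of $t$, the sign vanishes outside $[-1,1]$ and has total variation at most $4J$. Thus each $\psi\in\Psi_J$ vanishes at $g=\pm2$ and satisfies
\[
|\psi|\le1,\qquad|\partial_g\psi|\le1/b,\qquad\int|\partial_g\psi|\,dg\le4J .
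\]
Averaging a distribution function over a window of half-width $b$ moves it by at most $b/2$ in $L^1$. Since this averaging is self-adjoint,
\begin{equation}\label{eq:witness}
\iint\psi_{q,q'}(q-q')\ge\|q-q'\|_1-b .
\end{equation}

\emph{Step 3: Minimum distance.} Let $\hat\mu_q(g,m)=\hat\alpha(m)+\hat\beta g+\hat\delta\int_{-2}^gq(t,m)\,dt$, and define
\[
U(q,\psi)=-\frac1{n_1}\sum_i\frac{\partial_g\psi(g_i,m_i)\{\pi_i-\hat\mu_q(g_i,m_i)\}}{\hat\delta\hat f_i},\qquad\hat p_J\in\arg\min_{q\in\mathcal Q_J}\max_{\psi\in\Psi_J}|U(q,\psi)| .
\]
We have
\[
\partial_g(\mu-\hat\mu_q)=\hat\delta(p-q)+O(a(m)),\qquad\sup_g|\mu-\hat\mu_q|\le C\Big(a(m)+\int|p-q|\,dg\Big).
\]
In $\E U$, write $f/\hat f=1+O(n^{-1/5})$ and integrate the leading term by parts. This gives
\[
\Big|\E U(q,\psi)-\iint\psi(p-q)\Big|\le Cw_n+CJn^{-1/5}(\|p-q\|_1+w_n).
\]
For $k\ge2$, the $k$th absolute moment of a summand of $U$ is at most $k!\,C^kJb^{1-k}$. Let $x=C_2Jb^{-d/s}$, with $C_2$ so large that $x\ge3\log|\mathcal Q_J|+2\log n$. By Bernstein's inequality, outside an event of probability $2/n^2$,
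\[
\max_{q,\psi}|U-\E U|\le C\sqrt{\frac{Jx}{nb}}+C\frac{x}{nb}\le Cb,
\]
where we used $nb^{3+d/s}=J^2$. With probability at least $1-C/n$, simultaneously for all $J\le J_n$, $q\in\mathcal Q_J$, and $\psi\in\Psi_J$, we therefore have
\begin{equation}\label{eq:unif}
\Big|U(q,\psi)-\iint\psi(p-q)\Big|\le\tfrac12\|p-q\|_1+Cb_J .
\end{equation}

On this event, $\max_\psi|U(\hat p_J,\psi)|\le\max_\psi|U(q^*,\psi)|\le\frac32\|p-q^*\|_1+Cb$. Apply \eqref{eq:witness} and \eqref{eq:unif} with $\psi=\psi_{q^*,\hat p_J}$ to obtain
\begin{align*}
\|q^*-\hat p_J\|_1&\le b+\|q^*-p\|_1+\iint\psi(p-\hat p_J)\\
&\le\tfrac52\|p-q^*\|_1+\tfrac12\|p-\hat p_J\|_1+Cb .
\end{align*}
The triangle inequality now gives $\|\hat p_J-p\|_1\le7\|p-q^*\|_1+Cb$.

Also put $\hat p_0=1[\hat\gamma(m)\le g]$, whose error is at most $\sigma+Cw_n$. By \eqref{eq:approx}, there is a constant $C_0$ such that
\begin{equation}\label{eq:each}
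\|\hat p_J-p\|_1\le C_0\Big(\frac{\sigma}{\max\{J,1\}}+b_J\Big),\qquad0\le J\le J_n .
\end{equation}

\emph{Step 4: Choice of $J$.} Let $\hat J$ be the smallest $J$ such that $\|\hat p_J-\hat p_{J'}\|_1\le4C_0b_{J'}$ for all $J<J'\le J_n$. Set $\hat p=\hat p_{\hat J}$.

If $\sigma\le b_1$, then \eqref{eq:each} gives $\hat J=0$, so the error is at most $C_0(\sigma+w_n)$. This equals $C_0r_n(\sigma)$, because $\sigma\le b_1$ is equivalent to $\sigma\le(\sigma^2/n)^{s/(5s+d)}$.

If $\sigma>b_1$, let $J^*$ be the smallest $J\ge1$ with $\sigma/J\le b_J$. Then $2\le J^*\le J_n$. By \eqref{eq:each}, $\hat J\le J^*$, and the error is at most $6C_0b_{J^*}\le Cb_{J^*-1}$. For $b=b_{J^*-1}$, minimality gives $nb^{3+d/s}=(J^*-1)^2<\sigma^2/b^2$. Hence $b<(\sigma^2/n)^{s/(5s+d)}\le r_n(\sigma)$.

The loss never exceeds $4$, and the exceptional events have total probability $O(1/n)$. This proves the upper bound.

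\emph{Step 5: The lower bound.} We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose that laws are indexed by $M$ bits and that changing one bit gives a Kullback--Leibler divergence of at most $C$ for the sample. Then every estimator of the bits makes at least $cM$ errors in expectation under one of the laws. In our constructions, each bit alone determines $p$ on its own region, and the regions are disjoint. Decode each bit by the nearer of the two possible restrictions of $p$. The minimax risk is then at least $cM$ times the $L^1$ effect of one bit. We work in the benchmark.

First, take $h=1/\lceil n^{1/(2s+d)}\rceil$, $A=c_0h^s$, and $\Gamma_i=A\sum_k\theta_k\eta_k(m_i)$ with $\theta_k\in\{0,1\}$. These laws belong to every $\mathcal P_\sigma$. Each of the $h^{-d}$ bits has effect $Ah^d\int\eta$ and divergence at most $Cnh^dA^2\le C$. The risk is therefore at least $cw_n$.

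Second, for $\sigma>0$ let $r=\min\{\sigma,(\sigma^2/n)^{s/(5s+d)}\}$, and set
\[
J=\lceil\sigma/r\rceil,\qquad b=\sigma/(4J)\in[r/8,r/4],\qquad h=1/\lceil b^{-1/s}\rceil,\qquad A=c_0h^s .
\]
Then $cb\le A\le b/2$. Given $m$, draw the cutoff uniformly from the $2J$ values
\[
2jb\pm A\sum_k\theta_{jk}\eta_k(m),\qquad j=1,\dots,J,\quad\theta_{jk}\in\{0,1\}.
\]
These contours are ordered, belong to $\mathcal H^s$, and take values in $[0,\sigma]$. Their mean is constant, so the laws lie in $\mathcal P_\sigma$.

The bit $\theta_{jk}$ determines $p$ on the product of $(2jb-b,2jb+b)$ and cube $k$. Its effect is $(Ah^d/J)\int\eta$. By Lemma \ref{lem:second}, its divergence is at most
\[
Cnh^db^3/J^2\le Cnb^{5+d/s}/\sigma^2\le C .
\]
There are $Jh^{-d}$ bits, so the risk is at least $cA\ge cr$. The two bounds together give $c\,r_n(\sigma)$.
\end{proof}

\end{document}
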